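# Exploring as Fast as the Posterior Allows: Tight Prior-Dependent Bounds for Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of exploration depends on the rate at which a Bayesian posterior concentrates. If $B$ visits suffice to learn each state–action pair, the **BOSS** algorithm of Asmuth et al. (2009) is $\epsilon$-optimal on all but $\tilde O\big(\frac{SAB}{\epsilon(1-\gamma)^2}\big)$ steps. We give a sampling algorithm, **CBOSS**, that reduces this to
$$\tilde O\left(\frac{SA}{\epsilon(1-\gamma)^2}\,\min\left\{\sqrt B,\ \frac1{\epsilon(1-\gamma)}\right\}\right)$$
for every $\epsilon\le1$, and we prove a lower bound that matches up to logarithmic factors. The algorithm is not told $B$. Both bounds are special cases of results that measure concentration at every scale. The general upper bound holds for arbitrary correlated priors, and for tied priors it is polylogarithmic in the numbers of states and actions.

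## 1 INTRODUCTION

A good prior should shorten the time that a reinforcement-learning agent spends exploring. That time is usually measured by the *sample complexity of exploration* (Kakade, 2003), the number of steps at which the agent's value is more than $\epsilon$ below optimal. Consider an MDP with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. The relevant guarantees are of three kinds: *prior-free* bounds, *threshold* bounds and *regret* bounds.

Prior-free bounds hold in every MDP. They include $\tilde O(SAH^6/\epsilon^2)$ (Szita & Szepesvári, 2010) and $\tilde O(S^2AH^3/\epsilon^2)$ (Lattimore & Hutter, 2012). Zhang, Zhou and Ji (2021) obtain $\tilde O(SAH^{5.5}/\epsilon^2)$, and $\tilde O(SAH^3/\epsilon^2)$ when $\epsilon$ is polynomially small. Ma and Lee (2026) give nearly minimax guarantees for a Bayesian method with a class of priors. No worst-case bound can go below $\Omega(SAH^3/\epsilon^2)$ (Lattimore & Hutter, 2012).

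Threshold bounds do benefit from the prior. Suppose that $B$ visits to a pair concentrate its posterior to $\ell_1$-radius about $\epsilon/H^2$. For priors with independent pairs, Theorem 3.1 of Asmuth et al. (2009) bounds the sample complexity of **BOSS** by $\tilde O(SABH^2/\epsilon)$. Sorg et al. (2010) replace $SAB$ by a sum of per-pair thresholds, and Fu et al. (2022) carry the analysis to lifelong learning. **KWIK-Rmax** (Li et al., 2011) has a bound of the same form. All of these are linear in the number of observations needed to reach the finest accuracy.

Regret bounds measure a different quantity. Posterior sampling has minimax leading-order Bayesian regret in episodic MDPs under any prior (Goo & Hong, 2026). Regret in discounted MDPs can adapt to the variance of the dynamics (Zamir et al., 2026). Neither result is expressed in terms of posterior concentration.

This paper shows that the linear dependence in threshold bounds is unnecessary and finds the correct one. Our algorithm, **CBOSS** (Section 2), follows the best sampled model among those whose values lie under a ceiling that never rises. Let $F(\rho)$ be the number of steps spent at pairs whose posterior has not yet concentrated to radius $\rho$. For every prior, the sample complexity is
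$$\tilde O\left(\frac{H^2}{\epsilon}(1+J+\Phi)\right),\qquad \Phi=\max_{\rho}\ \min\left\{\rho F(\rho),\ \frac{SA}{\rho},\ \frac{SAH}{\epsilon}\right\},\tag{1}$$
where $\rho$ ranges over dyadic scales between $\epsilon/(4H^2)$ and $1$, and $J\le SA$ counts the occasions on which new pairs become known (Section 3). Substituting $F\le SAB$ gives the $\sqrt B$ bound. At $B=H/\epsilon$, for instance, this is smaller than both the **BOSS** bound and the worst-case lower bound by a factor $\sqrt{H/\epsilon}$, ignoring logarithms. The term $\Phi$ is necessary for every concentration profile (Section 4). Since $F$ reflects experience gathered at other states, the bound also captures generalization (Section 5).

We keep the standing assumptions of Asmuth et al.: the environment is drawn from the agent's prior, and the posterior can be sampled exactly. We do not need their assumption that pairs are independent, or their knowledge of $B$. Our guarantee concerns a modified algorithm, and we make no claim that the original **BOSS** attains it.

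## 2 CBOSS: BEST OF SAMPLED SET UNDER A CEILING

We write $x=(s,a)$ for a pair. Rewards $r(x)\in[0,1]$ are known. A model $m$ has next-state distributions $P_m(x)$ and optimal value function $V_m^*$, with values in $[0,H]$. For a distribution $P$ and a function $f$ on states, $Pf$ is the mean of $f$. Inequalities between functions hold at every state.

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put $Q=SAH/(\epsilon\delta)$ and
$$\rho_0=\frac{\epsilon}{4H^2},\qquad L=\lceil5\log_2(4Q)\rceil,\qquad \bar\kappa=SA(L+3),\qquad K=\left\lceil\frac{S\bar\kappa}{\delta}\right\rceil .$$
The visit counts $1,2,4,\dots,2^L$ are called *checkpoints*.

**BOSS** merges its samples into one MDP and resamples when a count reaches $B$. **CBOSS** changes both rules. It solves the samples separately and discards any whose value exceeds the previous ceiling at some state. It then uses a second batch of samples to measure disagreement, which determines when to resample.

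**Algorithm 1 CBOSS**

Initialize the ceiling $V(s)\leftarrow H$ for all $s$. For phases $k=1,2,\dots$:

1. Draw $m_1,\dots,m_K$ and $m'_1,\dots,m'_K$ independently from the posterior.
2. Call $m_i$ *admissible* if $V^*_{m_i}\le V$. For each $s$, let $m(s)$ be an admissible model of largest value at $s$. Set $V(s)\leftarrow V^*_{m(s)}(s)$, and let $\pi(s)$ be an optimal action of $m(s)$ at $s$. If no model is admissible, leave $m(\cdot)$, $V$ and $\pi$ unchanged.
3. Compute the *widths* $w(s)=\frac12\max_j\|P_{m'_j}(s,\pi(s))-P_{m(s)}(s,\pi(s))\|_1$. Set a running total to $0$.
4. Follow $\pi$, updating the posterior. After each step $t$ with $w(s_t)>\rho_0$, add $w(s_t)$ to the total. End the phase as soon as both of the following hold:
   - the total is at least $1$;
   - $k\le SA$, or some pair's overall visit count has reached a checkpoint during this phase.

Each completed phase after the first $SA$ uses up a checkpoint of some pair. The number $\kappa$ of phases is therefore at most $SA+SA(L+1)+1\le\bar\kappa$. At most $2K\bar\kappa=\tilde O(S^3A^2/\delta)$ models are drawn, the same number as in the analysis of **BOSS** up to logarithms.

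Doubling schedules are due to earlier work such as Jaksch et al. (2010). Castro and Precup (2010) proposed letting the posterior govern the sampling in **BOSS**. Sunehag and Hutter (2015) studied optimism over a shrinking class of models.

## 3 ANALYSIS

The true model $m^*$ is drawn from the prior, and probabilities include this draw. Its transitions and optimal values are $P^*$ and $V^*$. Let $\mathcal G_t$ be generated by $m^*$ and everything the agent has observed or drawn up to its choice of $x_t=(s_t,a_t)$. The value of the algorithm is
$$V^{\mathcal A_t}(s_t)=\mathbb E\Big[\sum_{j\ge0}\gamma^jr(x_{t+j})\,\Big|\,\mathcal G_t\Big].$$
The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $L$.

### 3.1 A SAMPLE COMPLEXITY BOUND FOR EVERY PRIOR

Let $\beta=\delta/(2K\bar\kappa^2)$ and $\mathcal R=\{2^j\rho_0:j\ge0\}\cap(0,1)$. Then $|\mathcal R|\le L$ and $1/\beta\le4Q^4(L+3)^3\le4^L$.

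Let $\tau_x(\rho)$ be the first time $t\ge1$ at which the posterior, given all transitions before step $t$, places $P_m(x)$ in some closed $\ell_1$-ball of radius $\rho$ with probability at least $1-\beta$. Fix one such *witness ball* for each history. From time $\tau_x(\rho)$ on, we call $x$ *$\rho$-known*. Define
$$F(\rho)=\#\{t:\ t<\tau_{x_t}(\rho)\}.$$
Let $J$ be the maximum over $\rho\in\mathcal R$ of the number of distinct values in $(1,\infty)$ among the times $\tau_x(\rho)$. Define $\Phi$ by (1), with the maximum over $\mathcal R$. These quantities are random variables determined by the run. The algorithm does not use them.

Write $V_t$ for the ceiling in force at step $t$, $w_t$ for the width at $s_t$, and $P_t=P^*(x_t)$. The ceiling is nonincreasing in $t$. Its *Bellman error* is
$$e_t=V_t(s_t)-r(x_t)-\gamma P_tV_t .$$

**Lemma 3.1** *With probability at least $1-2\delta$, every phase has an admissible model, and $V_t\ge V^*$ and $e_t\le Hw_t$ for all $t$.*

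**Proof.** Given the agent's information at the start of a phase, $m^*$ and the $2K$ new models are IID. For each $s$, give a model $m$ the score $V_m^*(s)$ if $V_m^*$ lies under the old ceiling, and $-1$ otherwise. By symmetry, $m^*$ strictly outscores all of $m_1,\dots,m_K$ with probability at most $1/(K+1)$. A union bound over states and phases shows that, with probability at least $1-\delta$, this never happens. Induction over phases then gives an admissible model in each phase and $V_t\ge V^*$.

Now condition also on $m_1,\dots,m_K$. The same argument, applied to the second batch, shows that with probability at least $1-\delta$ we always have $\frac12\|P^*(s,\pi(s))-P_{m(s)}(s,\pi(s))\|_1\le w(s)$. For $m=m(s_t)$, the Bellman equation of $m$ and the construction of the ceiling give
$$e_t=\gamma\big(P_m(x_t)V_m^*-P_tV_t\big),\qquad V_m^*\le V_t.\tag{2}$$
Hence $e_t\le\gamma(P_m(x_t)-P_t)V_t\le Hw_t$. □

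Given $m^*$, we may generate in advance an independent IID sequence of next states for each pair, with the $j$th visit reading the $j$th entry. Let $\hat P_n(x)$ be the empirical distribution of the first $n$ entries. The next lemma transfers properties of the true model to the samples, a device of Osband et al. (2013).

**Lemma 3.2** *With probability at least $1-3\delta$, every model $m$ that is drawn satisfies the following for all $x$, where the hypotheses refer to the time of the draw.*

*(a) If $\rho\in\mathcal R$ and $x$ is $\rho$-known, then $P_m(x)$ lies in the witness ball.*

*(b) If $x$ has at least $2^L$ visits, then $\|P_m(x)-\hat P_{2^L}(x)\|_1\le\rho_0$.*

*(c) If $x$ has reached a checkpoint $n<2^L$, then, with $\hat P=\hat P_n(x)$,*
$$P_m(x)V_m^*\le\hat PV_m^*+C\sqrt{\operatorname{Var}_{\hat P}(V_m^*)L/n}+CHL/n .$$

**Proof.** There are at most $3\bar\kappa$ statements. For each, the probability that its hypothesis is ever met and its conclusion fails for $m^*$ is at most $\beta$.

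For (a), this is the definition of the witness ball. For (b), Hoeffding's inequality over all sets of states gives the bound $2^S\exp(-2^L\rho_0^2/2)\le2^Se^{-32Q}\le4^{-L}$. Statement (c) is trivial for $n=1$. For $n\ge2$ it follows from Theorem 4 of Maurer and Pontil (2009): with probability at least $1-\beta$, the mean of IID $[0,1]$ variables exceeds their sample mean by at most $\sqrt{2\hat\sigma^2\ln(2/\beta)/n}+7\ln(2/\beta)/(3(n-1))$, where $\hat\sigma^2$ is the unbiased sample variance.

At a draw, the agent's information determines whether a hypothesis holds and, if so, which models violate the conclusion. A drawn model has the same conditional law as $m^*$. So each of the at most $2K\bar\kappa$ draws violates each statement with probability at most $\beta$. The total is $6K\bar\kappa^2\beta=3\delta$. □

Call step $t$ *wide* if $w_t>\rho_0$, and *early* if the running total before it is less than $1$. Let $q_t$ be the number of visits to $x_t$ before step $t$. A step is *regular* if it is wide, is not early, and has $q_t\ge1$. For a regular step, let $n_t$ be the largest checkpoint not exceeding $q_t$.

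**Lemma 3.3** *On the events of Lemmas 3.1 and 3.2:*

*(a) The widths of the wide steps that are not regular sum to at most $3\kappa$.*

*(b) At a regular step, $x_t$ reached $n_t$ before the current phase, and $n_t<2^L$. Each $(x,n)$ equals $(x_t,n_t)$ for at most $n$ regular steps.*

*(c) For each $\rho\in\mathcal R$, at most $2F(\rho)$ regular steps have $w_t>\rho$.*

*(d) $\kappa\le CL(1+J+\Phi)$.*

**Proof.** If a step is not early, the phase continued although its total was at least $1$. So the phase has index greater than $SA$, and no checkpoint has yet been reached in it.

(a) Early wide steps contribute at most $2$ per phase. The remaining steps in question are first visits. There are at most $SA$ of these, and none unless $\kappa>SA$.

(b) The first claim follows from the opening observation. If $n_t=2^L$, Lemma 3.2(b) would give $w_t\le\rho_0$. Hence $n_t\le q_t<2n_t$, which gives the last claim.

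(c) If $w_t>\rho$, then by Lemma 3.2(a) the pair $x=x_t$ was not $\rho$-known when the phase began. Let $F_x$ be the contribution of $x$ to $F(\rho)$. By (b), $n_t\le F_x$, so $1\le q_t<2F_x$. Summing over $x$ proves the claim.

(d) Consider an early step with $w_t>\rho$. Again, $x_t$ was not $\rho$-known when the phase began. So either the step is counted in $F(\rho)$, or $\tau_{x_t}(\rho)$ falls in the current phase after its first step. The latter occurs in at most $J$ phases, each with at most $2/\rho$ such steps. In a completed phase the early wide steps have total width at least $1$. Sorting the widths into the intervals $(\rho,2\rho]$ gives
$$\kappa-1\le\sum_{\rho\in\mathcal R}2\rho\big(F(\rho)+2J/\rho\big)\le2L\max_\rho\rho F(\rho)+4LJ .$$
Combine this with $\kappa\le SA(L+3)$ and $\min\{\max_\rho\rho F(\rho),SA\}\le\Phi$. □

The next lemma is the main step. The ceiling depends on the data, and a separate union bound over all ceilings at each pair would cost a factor of $S$. We avoid this because the level sets of $V_t-V^*$ are nested in $t$, so that a single ordering of the states serves all pairs.

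The comparison through an empirical distribution follows Goo and Hong (2026), and the use of a monotone Bernstein bound follows Zhang, Ji and Du (2021). Zhang et al. (2024) also take a union bound jointly over pairs, applied to a different family of objects.

Let $D_t=(V_t-V^*)^+$ and
$$v_t=\operatorname{Var}_{P_t}(V^*)+H\,P_t|D_t-P_tD_t|\ \le H^2 .$$

**Lemma 3.4** *On the events of Lemmas 3.1 and 3.2, and outside a further event of probability at most $2\delta$, there are numbers $z_t\ge0$ with $\sum_{t\ \mathrm{regular}}z_t\le d:=CSAL^2$ such that every regular step satisfies*
$$e_t\le5\lambda v_t+z_t/\lambda\qquad\text{for all }0<\lambda\le1/(2H).$$

**Proof.** *Step 1: nested sets.* Condition on $m^*$. For a set $U$ of states, let $p$ and $\hat p$ be its probabilities under $P^*(x)$ and $\hat P_n(x)$. Let $\xi_{x,n}(U)$ be the least $\xi\ge0$ with
$$|\hat p-p|\le\sqrt{2\min(p,1-p)\,\xi/n}+\xi/n .\tag{3}$$
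Bernstein's inequality gives $\Pr(\xi_{x,n}(U)>z)\le2e^{-z}$, so $\mathbb E\,e^{\xi_{x,n}(U)/2}\le3$.

Call a family $(U_x)$, with one set for each pair, *nested* if any two of its sets are comparable by inclusion. Its sets are prefixes of one ordering of the states, so there are at most $S!\,(S+1)^{SA}\le(S+1)^{2SA}$ nested families. For a fixed family and a fixed $n$, the variables $\xi_{x,n}(U_x)$ are independent. Therefore $\Pr(\sum_x\xi_{x,n}(U_x)>z)\le3^{SA}e^{-z/2}$. By a union bound, with probability at least $1-\delta$,
$$\sum_x\xi_{x,n}(U_x)\le CSAL\quad\text{for every checkpoint $n$ and every nested family.}\tag{4}$$

Next apply Bernstein's inequality to the fixed functions $V^*$ and $(V^*-PV^*)^2$, where $P=P^*(x)$. With probability at least $1-\delta$, for all $x$, all checkpoints $n$ and all $0<\lambda\le1/(2H)$, the distribution $\hat P=\hat P_n(x)$ satisfies
$$(\hat P-P)V^*\le\lambda\operatorname{Var}_P(V^*)+\frac{CL}{\lambda n},\qquad \hat P(V^*-PV^*)^2\le2\operatorname{Var}_P(V^*)+\frac{CH^2L}{n}.\tag{5}$$
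Uniformity in $\lambda$ comes from the inequality $2\sqrt{ab}\le\lambda a+b/\lambda$.

*Step 2: removing the sampled model.* Fix a regular step. Abbreviate $x=x_t$, $n=n_t$, $P=P_t$, $\hat P=\hat P_n(x)$, $m=m(s_t)$, $D=D_t$ and $c=PV_t$. By Lemma 3.3(b), Lemma 3.2(c) applies to $m$. The map $y\mapsto y+\lambda(y-c)^2$ is nondecreasing on $[0,H]$, and $V_m^*\le V_t$. Thus
$$P_m(x)V_m^*\le\hat P\big[V_m^*+\lambda(V_m^*-c)^2\big]+\frac{CL}{\lambda n}\le\hat P\big[V_t+\lambda(V_t-c)^2\big]+\frac{CL}{\lambda n}.$$
We have $V_t=V^*+D$ and $(V_t-c)^2\le2(V^*-PV^*)^2+2H|D-PD|$. Using (5) and $\lambda H^2\le1/(4\lambda)$,
$$P_m(x)V_m^*-PV_t\le5\lambda\operatorname{Var}_P(V^*)+(\hat P-P)D+2\lambda H\,\hat P|D-PD|+\frac{CL}{\lambda n}.\tag{6}$$

*Step 3: level sets.* Let $U_t(y)=\{s:D_t(s)>y\}$, with probabilities $p_y$ under $P$ and $\hat p_y$ under $\hat P$. Put $\omega=\int_0^H|\hat p_y-p_y|\,dy$. Every $1$-Lipschitz function $g$ satisfies
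$$(\hat P-P)g(D)=\int_0^Hg'(y)(\hat p_y-p_y)\,dy\le\omega .$$
Since $2\lambda H\le1$, the two terms of (6) that involve $D$ sum to at most $2\omega+2\lambda H\,P|D-PD|$.

By (3), $|\hat p_y-p_y|\le\lambda H\min(p_y,1-p_y)+\xi_{x,n}(U_t(y))/(\lambda Hn)$. Also,
$$\int_0^H\min(p_y,1-p_y)\,dy\le\int_0^{PD}(1-p_y)\,dy+\int_{PD}^Hp_y\,dy=P|D-PD| .$$
Substituting into (6) and using (2) proves the claimed inequality with
$$z_t=\frac1{n_t}\left(CL+\frac2H\int_0^H\xi_{x_t,n_t}(U_t(y))\,dy\right).$$

*Step 4: summation.* Fix $y$ and $n$. For each $x$, let $U_x$ maximize $\xi_{x,n}$ among the sets $U_t(y)$ of regular steps with $(x_t,n_t)=(x,n)$. Take $U_x=\emptyset$ if there are no such steps. This family is nested because $D_t$ is nonincreasing in $t$. By Lemma 3.3(b) and (4),
$$\sum_{t\ \mathrm{regular},\ n_t=n}\frac{\xi_{x_t,n}(U_t(y))}{n}\le\sum_x\xi_{x,n}(U_x)\le CSAL .$$
Sum over the $L$ possible values of $n$ and average over $y\in[0,H]$. Lemma 3.3(b) also gives $\sum_{t\ \mathrm{regular}}1/n_t\le SAL$. Hence $\sum_tz_t\le CSAL^2$. □

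It remains to convert Bellman errors into a count of suboptimal steps. We use a standard exponential supermartingale.

**Lemma 3.5** *Let $Z_t$ be adapted to $(\mathcal G_t)$ and lie in a fixed interval of length $b$. Let $g_t,c_t\ge0$ be bounded and adapted, with $\mathbb E[Z_{t+1}\mid\mathcal G_t]\ge Z_t+g_t-c_t$. With probability at least $1-\delta$, for all $T$,*
$$\sum_{t\le T}g_t\le2\sum_{t\le T}c_t+2b\ln(2/\delta).$$

**Proof.** Shift so that $Z_t\in[0,b]$, and put $\phi_t=2b-Z_t\in[b,2b]$. Then
$$\mathbb E[\phi_{t+1}\mid\mathcal G_t]\le\phi_t\Big(1-\frac{g_t}{2b}+\frac{c_t}b\Big)\le\phi_te^{-(g_t-2c_t)/(2b)} .$$
So $\phi_t\exp\big(\sum_{j<t}(g_j-2c_j)/(2b)\big)$ is a nonnegative supermartingale with initial value at most $2b$. By Ville's inequality, it stays below $2b/\delta$ with probability at least $1-\delta$. Now use $\phi_t\ge b$. □

Write $Y_t=V^{\mathcal A_t}(s_t)$, and let $I_t$ indicate that $V_t(s_t)-Y_t>\epsilon$. When $V_t\ge V^*$, every step that is not $\epsilon$-optimal has $I_t=1$. Define weights $u_0=0$ and $u_t=\gamma u_{t-1}+I_t\in[0,H]$. For a horizon $T$, put
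$$N=\sum_{t\le T}I_t,\qquad R=\sum_{t\le T}u_te_t^+,\qquad\kappa'=\kappa+\ln(2/\delta).$$
Note that $\sum_{t\le T}u_t\le HN$.

**Lemma 3.6** *On the event of Lemma 3.1, and outside a further event of probability at most $3\delta$, for all $T$,*
$$\epsilon N\le2R+4H^2\kappa',\tag{7}$$
$$\sum_{t\le T}u_tv_t\le10H^2N+20H^2R+10H^4\kappa'.\tag{8}$$

**Proof.** Let $\chi_t$ indicate that a phase begins at $t$, and set $V_0\equiv H$. Take $Z_t=\gamma u_{t-1}(V_{t-1}(s_t)-Y_t)\in[-H^2,H^2]$. Since $Y_t=r(x_t)+\gamma\,\mathbb E[Y_{t+1}\mid\mathcal G_t]$,
$$\mathbb E[Z_{t+1}\mid\mathcal G_t]=u_t\big(V_t(s_t)-Y_t-e_t\big)\ge Z_t+\epsilon I_t-u_te_t^+-H^2\chi_t .$$
Lemma 3.5 gives (7).

For (8) we use a variance recursion of the kind found in Azar et al. (2012) and Lattimore and Hutter (2012). Let $f_t$ be either $V_t$ or $D_t$, and put $h_t=(f_t(s_t)-\gamma P_tf_t)^+$. Take $Z_t=\gamma^2u_{t-1}f_{t-1}(s_t)^2\in[0,H^3]$. Since $(\gamma P_tf_t)^2\ge f_t(s_t)^2-2Hh_t$,
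$$\mathbb E[Z_{t+1}\mid\mathcal G_t]\ge Z_t+u_t\gamma^2\operatorname{Var}_{P_t}(f_t)-2Hu_th_t-H^3\chi_t .$$
Two more applications of Lemma 3.5 give, for both choices of $f_t$,
$$\sum_{t\le T}u_t\gamma^2\operatorname{Var}_{P_t}(f_t)\le4H\sum_{t\le T}u_th_t+2H^3\kappa'.\tag{9}$$
All three applications are unconditional.

Now restrict to the event of Lemma 3.1, where $D_t=V_t-V^*$. For $f_t=V_t$ we have $h_t\le1+e_t^+$. For $f_t=D_t$ we have $h_t\le e_t^+$, because $V^*(s_t)\ge r(x_t)+\gamma P_tV^*$. Functions with values in $[0,H]$ have variance at most $H^2/4$, so
$$\operatorname{Var}_{P_t}(V^*)\le\tfrac H2+\gamma^2\operatorname{Var}_{P_t}(V^*),\qquad P_t|D_t-P_tD_t|\le\tfrac32+\gamma^2\operatorname{Var}_{P_t}(D_t).$$
Since $\operatorname{Var}(V^*)\le2\operatorname{Var}(V_t)+2\operatorname{Var}(D_t)$, it follows that
$$v_t\le2H+2\gamma^2\operatorname{Var}_{P_t}(V_t)+3H\gamma^2\operatorname{Var}_{P_t}(D_t).$$
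Multiplying by $u_t$, summing and applying (9) gives (8). □

**Theorem 3.1** *For every prior, every $\epsilon\in(0,1]$ and every $\delta\in(0,1/2]$, with probability at least $1-10\delta$, **CBOSS** has $V^{\mathcal A_t}(s_t)\ge V^*(s_t)-\epsilon$ on all but*
$$O\left(\frac{L^3\,(1+J+\Phi)}{\epsilon(1-\gamma)^2}\right)$$
*steps, where $\Phi=\max_{\rho\in\mathcal R}\min\{\rho F(\rho),\,SA/\rho,\,SAH/\epsilon\}$.*

**Proof.** Work on the events of Lemmas 3.1, 3.2, 3.4 and 3.6, and fix $T$. Let $R_1$ be the sum of $u_te_t$ over regular steps $t\le T$ with $e_t>H\rho_0$. Since $e_t\le Hw_t$, every other step either has $e_t\le H\rho_0$ or is wide but not regular. By Lemma 3.3(a),
$$R\le\epsilon N/4+3H^2\kappa+R_1 .$$
Together with (7), this gives
$$\epsilon N\le4R_1+20H^2\kappa',\qquad R\le2R_1+8H^2\kappa'.\tag{10}$$
We bound $R_1$ in two ways.

First, fix $\rho\in\mathcal R$ and consider the regular steps with $e_t>H\rho$. They have $w_t>\rho$, so there are at most $2F(\rho)$ of them. Lemma 3.4 with $\lambda=\rho/(10H)$ shows that they also have $z_t>\rho^2/20$, so there are at most $20d/\rho^2$ of them. Sorting $e_t/H\le1$ into the intervals $(\rho,2\rho]$ and using $u_t\le H$,
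$$R_1\le\sum_{\rho\in\mathcal R}2H^2\rho\min\Big\{2F(\rho),\frac{20d}{\rho^2}\Big\}\le CH^2L^3\max_{\rho\in\mathcal R}\min\Big\{\rho F(\rho),\frac{SA}\rho\Big\}.\tag{11}$$

Second, apply Lemma 3.4 with $\lambda=\epsilon/(1000H^2)$. By (8), (10) and $\epsilon\le1$,
$$R_1\le\frac{\epsilon N}{20}+\frac R{10}+\frac{H^2\kappa'}{20}+\frac{Hd}\lambda\le\frac25R_1+2H^2\kappa'+\frac{1000H^3d}{\epsilon}.$$
Hence $R_1\le CH^2(\kappa'+L^2SAH/\epsilon)$.

The smaller of this bound and (11) is at most $CH^2(\kappa'+L^3\Phi)$. Substituting into (10) and using Lemma 3.3(d) gives $N\le CL^3H^2(1+J+\Phi)/\epsilon$. This does not depend on $T$, so we may let $T\to\infty$. □

### 3.2 FROM THE KNOWNNESS THRESHOLD TO ITS SQUARE ROOT

To apply Theorem 3.1 we need not compute posteriors. Any accurate estimator certifies that the posterior has concentrated.

**Lemma 3.7** *Let $\tau$ be a stopping time of the observed transitions, and let $\tilde P$ be computed from the transitions before step $\tau$. If $\Pr(\tau<\infty,\ \|\tilde P-P^*(x)\|_1>\rho)\le\beta\delta'$, then $\tau_x(\rho)\le\tau$ with probability at least $1-\delta'$.*

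**Proof.** Consider the posterior mass at time $\tau$ outside the ball of radius $\rho$ about $\tilde P$, taken to be $0$ if $\tau=\infty$. Its expectation is at most $\beta\delta'$. Apply Markov's inequality. □

We recall the *Bayesian concentration sample complexity* $f(x,\rho,\delta',\beta')$ of Asmuth et al. It is the least number of IID transitions from $x$ after which, with probability at least $1-\delta'$, the posterior puts mass at least $1-\beta'$ within $\ell_1$-distance $\rho$ of $P^*(x)$. For a correlated prior, we compute it from the marginal prior of $P_m(x)$.

**Corollary 3.1** *Suppose that pairs are independent under the prior, that $B\ge1$, and that $B\ge\max_xf(x,\rho_0,\frac\delta{SA},\beta)$. With probability at least $1-11\delta$, **CBOSS** is $\epsilon$-optimal on all but*
$$O\left(\frac{L^3SA}{\epsilon(1-\gamma)^2}\min\left\{\sqrt B,\ \frac1{\epsilon(1-\gamma)}\right\}\right)$$
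*steps. The same holds for an arbitrary prior if the last two arguments of $f$ are both replaced by $\beta\delta/(2SA)$.*

**Proof.** With independent pairs, the posterior at $x$ depends only on transitions from $x$. So with probability at least $1-\delta$, every pair is visited at most $f\le B$ times before it is $\rho_0$-known.

For an arbitrary prior, form the posterior from the first $f$ transitions of $x$ alone, and take the center of its heaviest ball of radius $\rho_0$. This estimator errs by more than $\rho_0$ with probability at most $\beta\delta/(SA)$. Lemma 3.7 then gives the same conclusion.

In both cases $F(\rho)\le SAB$ for all $\rho\in\mathcal R$. Finally, $\min\{\rho SAB,SA/\rho\}\le SA\sqrt B$ and $J\le SA$. □

For independent pairs, this $B$ is the threshold that Asmuth et al. require for $\epsilon$-optimality. The radius and the confidence are the same, and the diffusion parameter $\beta$ differs from theirs only by logarithmic factors.

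## 4 A MATCHING LOWER BOUND

We now show that no algorithm can improve on $\Phi$, even with full knowledge of the prior and unlimited computation. The construction adapts the delaying-state examples of Strehl et al. (2009) and Lattimore and Hutter (2012), and it uses the bandit argument of Auer et al. (2002). It tunes the size of the uncertainty and the rate of informative outcomes separately.

**Theorem 4.1** *Let $S\ge4$, $A\ge2$, $\gamma\ge1/2$ and $\epsilon\le1$. Let $\rho\in[\rho_0,1]$ and $1\le\varphi\le SA\min\{1/\rho,H/\epsilon\}$. There is a problem whose prior has independent pairs, such that the following hold for every algorithm.*

*(a) $J\le2\varphi$, and $F(\rho')=0$ for $\rho'\ge\rho$. With probability at least $1-\delta$, $F(\rho')\le CL\varphi/\rho$ for all $\rho'\in\mathcal R$. Corollary 3.1 applies with threshold $CL\max\{1,\frac{\varphi}{SA}\}/\rho$.*

*(b) With probability at least $1/384$, there are $\Omega(\varphi H^2/\epsilon)$ steps with $V^{\mathcal A_t}(s_t)<V^*(s_t)-10^{-6}\epsilon$.*

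**Proof.** *Parameters.* Let $\psi=\min\{\varphi,SA\}$. If $\psi\le A$, take $k=1$ and $A'=\max\{2,\lfloor\psi\rfloor\}$. Otherwise take $A'=A$ and $k=\min\{S-3,\lfloor\psi/A\rfloor\}$. In both cases $\psi/4\le kA'\le2\psi$. Set
$$b=2\max\Big\{1,\frac\varphi{SA}\Big\},\qquad\eta=\frac\rho4,\qquad p=b\eta,\qquad q=\frac\epsilon{32\rho H^2}.$$
The hypotheses imply
$$\varphi/2\le kA'b\le4\varphi,\qquad2\eta\le p\le1/2,\qquad q\le1/8,\qquad2pqH\le1/32 .$$

*The MDP.* There is a hub, where the agent starts, together with $k$ decision states and two states $+$ and $-$. Any other states are unreachable and have known dynamics. The reward is $1$ in $+$ and $0$ elsewhere. The transitions are as follows.

- The hub leads to a uniformly random decision state with probability $q$, and otherwise to itself.
- Each of $+$ and $-$ leads to itself with probability $\gamma$, and otherwise to the hub.
- Action $a$ in decision state $i$ leads to $+$, to $-$ and to the hub with probabilities $p+\eta\theta_{ia}$, $p-\eta\theta_{ia}$ and $1-2p$.

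Under the prior, the $\theta_{ia}$ with $a\le A'$ are independent Bernoulli$(1/A')$ variables. The others are $0$.

*Proof of (a).* Only $kA'\le2\varphi$ pairs are uncertain. The two possible distributions at such a pair are at $\ell_1$-distance $\rho/2$. This proves the first sentence.

Score a transition to $+$, to $-$ or to the hub as $1$, $-1$ or $0$. The score has mean $2\eta\theta_{ia}$ and variance at most $2p$. By Bernstein's inequality, comparing the average of $n$ scores with $\eta$ identifies $\theta_{ia}$ except with probability at most $e^{-n\eta^2/(5p)}$. A posterior draw therefore differs from the truth with at most twice this probability. By Markov's inequality, $f(x,\rho_0,\frac{\delta}{SA},\beta)\le CLp/\eta^2=4CLb/\rho$. Summing over the uncertain pairs, as in Corollary 3.1, bounds $F$.

*Proof of (b).* An *error* is the choice of an action with $\theta_{ia}=0$ at a decision state where some action has $\theta_{ia'}=1$. Since $V^*(+)-V^*(-)=1/(1-\gamma^2)$, an error has action gap $\Gamma=\gamma\eta/(1-\gamma^2)\ge\eta H/3$. All other choices are optimal. Unrolling the Bellman equation gives
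$$V^*(s_t)-V^{\mathcal A_t}(s_t)\ge\Gamma X_t,\qquad X_t=\sum_{j\ge1}\gamma^j\Pr(\text{error at }t+j\mid\mathcal G_t).$$
Any step enters a decision state with probability at most $q$, so $0\le X_t\le\gamma qH$.

Define the *skeleton* to be the state sequence with $+$ and $-$ identified. It is independent of $\theta$ and of the agent's random seed. A *trial at $i$* is a move from $i$ into $\{+,-\}$. Put
$$M=\frac{A'p^2}{8\eta^2},\qquad T=\Big\lfloor\frac{kM}{16pq}\Big\rfloor=\Big\lfloor\frac{kA'bH^2}\epsilon\Big\rfloor\ge\max\Big\{H,\frac{\varphi H^2}{4\epsilon}\Big\}.$$
At any time, the agent is at the hub with probability at least $1-q-2pqH\ge1/2$. The expected number of trials by time $2T$ is at most $4pqT\le kM/4$. So the expected fraction of decision states with more than $M$ trials by then is at most $1/4$. Consequently, for $2\le t\le2T$, with probability at least $q/4$ the state $s_t$ is a decision state $i$ with at most $M$ earlier trials.

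Condition on such a skeleton. Let $\mathbb P_0$ be the law of the history through $a_t$ when the row $\theta_{i\cdot}$ is zero. Let $\mathbb P_a$ be its law when only entry $a$ of that row is $1$. In a trial at $(i,a)$, the probability of $+$ is $1/2$ under $\mathbb P_0$ and $1/2+\eta/(2p)$ under $\mathbb P_a$. The divergence per trial is $-\frac12\ln(1-\eta^2/p^2)\le\eta^2/p^2$. By the chain rule,
$$\sum_{a\le A'}\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le M\eta^2/p^2=A'/8 .$$
The inequalities of Pinsker and Jensen now give
$$\frac1{A'}\sum_{a\le A'}\mathbb P_a(a_t=a)\le\frac1{A'}+\frac14\le\frac34 .$$
The row has exactly one nonzero entry with probability $(1-1/A')^{A'-1}\ge1/3$, and its position is then uniform. Altogether, $\Pr(\text{error at }t)\ge q/48$ for $2\le t\le2T$.

For $t\le T$, it follows that $\mathbb EX_t\ge\frac q{48}\gamma H(1-\gamma^T)\ge\gamma qH/96$. Since $X_t\le\gamma qH$, we have $X_t>\gamma qH/192$ with probability at least $1/192$. In that case $\Gamma X_t>\eta qH^2/1152>10^{-6}\epsilon$. The number of such steps $t\le T$ is at most $T$ and has mean at least $T/192$. It is therefore at least $T/384$ with probability at least $1/384$. □

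For the threshold bound, take $\sigma=\min\{\sqrt B,H/\epsilon\}$, $\rho=1/\sigma$ and $\varphi=SA\sigma$. The resulting prior has threshold $O(LB)$ and forces $\Omega(SAH^2\sigma/\epsilon)$ suboptimal steps. This matches Corollary 3.1.

For the general bound, let $\bar F$ be any nonincreasing profile whose value $\bar\Phi$ in (1) is at least $1$. Take $\varphi=\bar\Phi$, and let $\rho$ attain the maximum. Since $\varphi/\rho\le\bar F(\rho)$, the resulting prior has $F\le CL\bar F$ at every scale with probability at least $1-\delta$. It has $J\le2\bar\Phi$, and it forces $\Omega(\bar\Phi H^2/\epsilon)$ suboptimal steps. This matches Theorem 3.1. Both matches are up to logarithmic factors and a constant factor in the accuracy.

## 5 PRIORS THAT GENERALIZE ACROSS STATES

Asmuth et al. observed experimentally that tied and clustered priors speed up learning, an effect that their theorem does not capture. Theorem 3.1 quantifies it for **CBOSS**.

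Suppose that each pair has a known injective map from $W$ *outcomes* to next states. The pairs fall into at most $G\le SA$ clusters, and the pairs in a cluster share one outcome distribution. The prior is otherwise arbitrary.

**Corollary 5.1** *With probability at least $1-12\delta$, the sample complexity of **CBOSS** is bounded as follows.*

*(a) If the partition into clusters is fixed, it is $\tilde O(GWH^4/\epsilon^2)$.*

*(b) If the partition is random, and the distributions of different clusters are almost surely at $\ell_1$-distance at least $\Delta\in(0,2]$, it is*
$$\tilde O\left(\frac{SA\sqrt W\,H^2}{\Delta\,\epsilon}+\frac{GWH^4}{\epsilon^2}\right).$$

**Proof.** The empirical distribution of $n$ IID outcomes has $\ell_1$-error above $\rho$ with probability at most $2^We^{-n\rho^2/2}$. Let $n(\rho)=\lceil C(W+L)/\rho^2\rceil$. Choose $C$ large enough that all the estimates below are simultaneously accurate except with probability $\beta\delta/(SAL)$. We apply Lemma 3.7 to every pair and every $\rho\in\mathcal R$, with $\delta'=\delta/(SAL)$.

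(a) Estimate each cluster from its first $n(\rho)$ pooled outcomes. This gives $F(\rho)\le Gn(\rho)$, so $\Phi\le CG(W+L)/\rho_0$. The next-state distributions within a cluster are fixed permutations of one another. Its pairs therefore become known simultaneously, and $J\le G$.

(b) Estimate each pair from its first $n_0=n(\Delta/5)$ outcomes. When these estimates are accurate, two pairs share a cluster exactly when their estimates are within $\Delta/2$. Once $x$ has $n_0$ visits, pool all outcomes beyond the first $n_0$ from the pairs matched with it. Estimate $x$ from the earliest $n(\rho)$ of these, as soon as that many exist. If the matching is correct, this is the pool of the true cluster, whose entries are IID given $m^*$.

Hence $F(\rho)\le SAn_0+Gn(\rho)$. It follows that $\Phi\le SA\sqrt{n_0}+CG(W+L)/\rho_0$. Finally, $J\le SA$. □

The Tied and Semi priors of Asmuth et al. are instances of (a) with $W=2$ and $G\le2$. A threshold analysis that pools the same data gives only $\tilde O(GWH^6/\epsilon^3)$. In (b), the $\epsilon^{-2}$ term is the same as if the clusters had been given in advance. Their Chinese Restaurant Process prior is covered by Theorem 3.1, but it has no fixed separation, so (b) does not apply to it directly.

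## 6 CONCLUSIONS

We showed that the cost of Bayesian exploration grows at most with the square root of the knownness threshold, and that this dependence is optimal until it reaches the worst-case rate. More generally, we identified the quantity $\Phi$ that converts a concentration profile into a sample complexity. One sampling algorithm attains it for all priors, without knowing the profile.

Several questions remain. The lower bound concerns the hardest prior with a given profile, and a particular prior may be easier. We have not shown that the additive term $J$ is necessary when it exceeds $\Phi$. Like **BOSS**, the algorithm assumes a correct prior and draws a number of models proportional to $1/\delta$.
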